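# Semantic Security with Unreliable Entanglement Assistance: Capacity and Strong Converse Under Interception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional quantum wiretap channels where the eavesdropper may intercept the receiver's share of an entangled state. A guaranteed message at rate $R$ must be decodable without the share, an excess message at rate $R'$ must be decodable with it, and both must be semantically secure. For degradable channels, with the whole environment held by the eavesdropper, we show that the capacity region is the triangle $2R+R'\le 2Q$, where $Q$ is the quantum capacity. At any fixed distance outside it, the two error probabilities and the security level sum to at least $1-2^{-cn}$ for large block length $n$. For arbitrary channels, we determine the largest total rate $R+R'$ and prove an exponential strong converse for it. The formula involves one channel use and an auxiliary system of unrestricted dimension. As an example, we obtain the exact region of the amplitude damping channel.

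## I. Introduction

Semantic security protects a message whatever its distribution [5]. A coding theorem under this criterion describes the rates that can be attained as the error and the leakage vanish. A strong converse says more: tolerating a large error or a large leakage does not raise these rates.

Shared entanglement increases the throughput of a quantum channel [6], but its distribution can fail. Pereg, Deppe, and Boche [4] therefore proposed sending two messages, one that is always decoded and one that is decoded only if the entanglement arrives. Lederman and Pereg [1], [2] added an eavesdropper, Eve, who may capture the share intended for the receiver, Bob. The main theorem of [1] is an inner bound on the capacity region under semantic security. A multi-letter formula is known for degraded channels [2], [3], and a single-letter formula for the erasure channel [3]. The convexity of the region and single-letter formulas are raised as open questions in [1].

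With the excess message alone, the model is that of Qi, Sharma, and Wilde [7], who found the capacity of degraded channels at vanishing error. Cai and Winter [8] treated wiretap coding assisted by a given noisy state.

Strong converses without assistance were established recently. Building on Morgan and Winter [9], Kondra et al. [10] treated the quantum capacity of degradable channels, and Wilde [11] their private capacity. General channels are covered in [12]–[14]. These results do not apply to the excess message, since Bob's assisted decoder and Eve's attack act on a common system, of unbounded dimension.

We prove two results, for finite-dimensional channels.

1. *Degradable channels.* When Eve holds the environment of a degradable channel, the capacity region is $\{2R+R'\le 2Q\}$, and an exponential strong converse holds for the whole region.
2. *General channels.* The largest total rate has a formula without regularization, though with no bound on the auxiliary dimension. An exponential strong converse holds for this rate.

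The first proof turns any pair of decoders for Bob into tests for Eve. It combines an approximation of the output projector, as in Beigi and Tomamichel [12], with the exchange symmetry of [9]. The second proof replaces Eve's outputs by Bob's one at a time. Its main step is an estimate for one channel use that is uniform in the dimension of all other systems.

## II. Coding Definitions

All systems are finite-dimensional, and logarithms are to base 2. We write $d_B$ for the dimension of $B$, and $\|\cdot\|$ for the norm of a vector or the operator norm. The wiretap channel is $\mathcal N_{A\to BE}$. The model is that of [1], with Bob's share denoted by $G$.

**Definition 1.** A code of length $n$ and rates $(R,R')$ consists of:

- message sets of sizes $M=2^{nR}$ and $M'=2^{nR'}$;
- a pure state $\Psi_{G_AG}$ of arbitrary dimension;
- encoding channels $\mathcal F^{(m,m')}_{G_A\to A^n}$;
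- POVMs $\{D_{m,m'}\}$ on $B^nG$ and $\{D^*_m\}$ on $B^n$.

The output state is $\rho^{m,m'}_{B^nE^nG}=\big((\mathcal N^{\otimes n}\circ\mathcal F^{(m,m')})\otimes\mathrm{id}\big)(\Psi)$. The error probabilities with and without assistance are

$$P_e=\max_{m,m'}\big[1-\mathrm{Tr}\,D_{m,m'}\rho^{m,m'}_{B^nG}\big],\qquad P_e^*=\max_{m,m'}\big[1-\mathrm{Tr}\,D^*_{m}\rho^{m,m'}_{B^n}\big].$$

## III. Semantic Security

After an interception Eve holds $E^nG$. The security level is

$$\Delta=\min_{\theta}\max_{m,m'}\tfrac12\big\|\rho^{m,m'}_{E^nG}-\theta_{E^nG}\big\|_1,$$

where $\theta$ ranges over states.

**Definition 2.** Let $\epsilon,\delta\in(0,1)$. A pair $(R,R')$ of nonnegative rates is $(\epsilon,\delta)$-achievable if, for all large $n$, some code with at least these rates has $\max(P_e,P_e^*)\le\epsilon$ and $\Delta\le\delta$. The closure of the set of such pairs is $\mathcal C^{\epsilon,\delta}_{\rm SI}(\mathcal N)$. The capacity region $\mathcal C_{\rm SI}(\mathcal N)$ is the closure of the set of pairs that are $(\epsilon,\delta)$-achievable for all $\epsilon,\delta$.

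*Remark 1.* Our converse proofs use only averages over the messages. They remain valid if the three maxima above are replaced by averages.

## IV. Main Results

### A. Degradable Channels

We call $\mathcal N$ *degradable* if $\mathcal N(\rho)=V\rho V^\dagger$ for an isometry $V:A\to BE$, and some channel $\mathcal P_{B\to E}$ maps Bob's output to Eve's output for every input. Let

$$Q=\max_{\rho_A}\,[H(B)-H(E)]_{V\rho V^\dagger},$$

which is the quantum capacity of the channel to Bob [15].

**Theorem 1.** If $\mathcal N$ is degradable, then

$$\mathcal C_{\rm SI}(\mathcal N)=\{(R,R'):\ R,R'\ge0,\ \ 2R+R'\le 2Q\}.\tag{1}$$

Moreover, for every $\xi>0$ there are $c>0$ and $n_0$, depending only on $\mathcal N$ and $\xi$, such that every code with $n\ge n_0$ and $2R+R'\ge 2Q+\xi$ satisfies

$$P_e+P_e^*+\Delta\ \ge\ 1-2^{-cn}.\tag{2}$$

Thus each guaranteed bit costs exactly two excess bits. The resulting error threshold is sharp. Let $C_{\rm EA}=\max_{\phi_{GA}}I(G;B)$ be the entanglement-assisted capacity without secrecy [6].

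**Corollary 1.** Let $\mathcal N$ be degradable. If $2\epsilon+\delta<1$, then $\mathcal C^{\epsilon,\delta}_{\rm SI}(\mathcal N)$ equals the triangle (1). If $2\epsilon+\delta>1$ and $0<2Q<C_{\rm EA}$, then it is strictly larger.

Both statements are proved in Section V.

### B. General Channels

For any wiretap channel, define

$$I_{\rm tot}(\mathcal N)=\sup_{\omega_{XGA}}\,[I(X;BG)-I(X;EG)].\tag{3}$$

Here $X$ is classical, $G$ is quantum, both have arbitrary finite size, and the informations are evaluated after applying $\mathcal N$ to $A$. The difference is at most $I(X;B|G)$, so $0\le I_{\rm tot}\le2\log d_B$.

**Theorem 2.** For every wiretap channel $\mathcal N$,

$$\max\{R+R':(R,R')\in\mathcal C_{\rm SI}(\mathcal N)\}=I_{\rm tot}(\mathcal N),$$

and the maximum is attained at $R=0$. Moreover, for every $\xi>0$ there is $c>0$, depending only on $\mathcal N$ and $\xi$, such that every code with $R+R'\ge I_{\rm tot}+\xi$ satisfies

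$$P_e+\Delta\ \ge\ 1-3\cdot2^{-cn}.\tag{4}$$

The proof is in Section VI. Taking $M=1$ gives the capacity and a strong converse in the model of [7], with disjoint outputs for Bob and Eve and no degradedness assumption.

*Remark 2.* The classical variable may be replaced by a quantum system $U$:

$$I_{\rm tot}(\mathcal N)=\sup_{\omega_{UGA}}\,[H(U|EG)-H(U|BG)].\tag{5}$$

For one direction, take $U=X$. For the other, let $X$ select a uniformly random Heisenberg–Weyl operator on $U$, and use $UG$ as the auxiliary system in (3). Then $I(X;BUG)=\log d_U-H(U|BG)$, and likewise for $E$. For isometric channels, (5) is twice the expression of Smith, Smolin, and Winter [16] for the quantum capacity with symmetric side channels.

### C. Example: Amplitude Damping Channel

Let $V|0\rangle=|00\rangle$ and $V|1\rangle=\sqrt{1-\gamma}\,|10\rangle+\sqrt\gamma\,|01\rangle$. For $\gamma\le\frac12$ the channel is degradable, and [17]

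$$Q=\max_{0\le p\le1}\big[h_2((1-\gamma)p)-h_2(\gamma p)\big],$$

where $h_2$ is the binary entropy. For $\gamma\ge\frac12$ Eve can simulate Bob's output, so $I_{\rm tot}=0$ and the region is the origin.

At $\gamma=0.3$, the value considered in [1], we have $Q\approx0.328$. The capacity region is the triangle with corners $(0,0)$, $(Q,0)$, and $(0,2Q)$. It was reported in [1] that time division is impossible here and that the boundary of the computed region is disconnected. Theorem 1 shows that time division is both possible and optimal. The gap therefore belongs to the inner bound evaluated there.

Both parts of Corollary 1 apply for $0<\gamma<\frac12$. Indeed, $Q>0$, and it is attained with $0<p<1$. The purification of that input has $I(G;B)=2Q+I(G;E)$. Its systems $G$ and $E$ are correlated, since the outcome $E=1$ has positive probability and forces $G=1$. Hence $C_{\rm EA}>2Q$.

## V. Proof of Theorem 1

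### A. Achievability

We use the coding theorem for classical–quantum wiretap channels [18]–[20], in the following form. Let $x\mapsto\beta^x$ and $x\mapsto\zeta^x$ have Holevo informations $\chi_\beta$ and $\chi_\zeta$ under a distribution $p_X$, and let $0<r<\chi_\beta-\chi_\zeta$. For every $\epsilon>0$ and all large $n$, there are at least $2^{nr}$ distributions $p_j$ on $\mathcal X^n$, a POVM $\{D_j\}$, and a state $\theta$ such that, for every $j$,

$$\mathrm{Tr}\Big[D_j\sum_{x^n}p_j(x^n)\beta^{x^n}\Big]\ge1-\epsilon,\qquad \tfrac12\Big\|\sum_{x^n}p_j(x^n)\zeta^{x^n}-\theta\Big\|_1\le\epsilon .$$

The next lemma is a simple consequence; see [8] for related achievable rates.

**Lemma 1.** For every wiretap channel, $\mathcal C_{\rm SI}(\mathcal N)$ is convex and contains $(0,I_{\rm tot})$.

*Proof.* Run two codes on disjoint blocks, with independent resources and separate messages. For each choice of messages the output is a product state. Hence each of $P_e$, $P_e^*$, and $\Delta$ is at most the sum of its values for the two codes. This proves convexity.

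Now fix $\omega_{XGA}$ and apply the coding theorem with $\beta^x=\omega^x_{BG}$ and $\zeta^x=\omega^x_{EG}$. The states $\omega^j=\sum_{x^n}p_j(x^n)\omega^{x^n}_{A^nG^n}$ have $G^n$-marginals within trace distance $\epsilon$ of $\theta_{G^n}$. Let $\Psi$ purify $\theta_{G^n}$. By Uhlmann's theorem, a channel on the sender's share maps $\Psi$ to within trace distance $\sqrt{2\epsilon}$ of $\omega^j$. Using these channels to encode $m'=j$ gives $P_e,\Delta\le\epsilon+\sqrt{2\epsilon}$, with $M=1$ and $P_e^*=0$. ∎

Let $\mathcal N$ be degradable, and let $\rho$ attain $Q$. The eigenvectors of $\rho$ form an ensemble with $I(X;B)-I(X;E)=Q$, so the coding theorem gives $(Q,0)$ without any resource. In (5), take $G$ trivial and let $U$ purify $\rho$. This gives $I_{\rm tot}\ge2Q$. By Lemma 1, the triangle (1) is achievable.

It remains to prove (2), which implies the converse part of (1). Set

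$$\eta=\xi/11,\qquad \ell=2^{n\eta},\qquad \Lambda=2^{n(Q+\eta)},\qquad \Pi=VV^\dagger,\qquad \Pi_n=\Pi^{\otimes n}.$$

### B. Approximation by Product Operators

The following approximation is the tool used in [12], where it is obtained from low-degree polynomials; see also [10]. We include a short analytic proof.

**Lemma 2.** There is $c_1>0$ such that, for every $n$, some finite sum $\tilde\Pi=\sum_jq_jX_j\otimes Y_j$ satisfies $\|\Pi_n-\tilde\Pi\|\le2^{-c_1n}$. Here $X_j$ and $Y_j$ are contractions on $B^n$ and $E^n$, $q_j\ge0$, and $\sum_jq_j\le\ell$.

*Proof.* Let $\nu(O)$ be the least value of $\sum_jq_j$ over such decompositions of an operator $O$. It is a norm, it is submultiplicative under tensor products, and $\nu(\mathbb 1)\le1$.

Put $O(z)=\Pi+z(\mathbb 1-\Pi)$, which is unitary for $|z|=1$. Choose an arc $\mathcal I$ of the unit circle, centered at $1$, on which $\nu(O(z))\le2^{\eta/2}$. Choose $r<1$ so that $k(z)=(1+rz)/(1-rz)$ has $\mathrm{Re}\,k\le\frac12$ on the rest of the circle. Let $a=\eta(1-r)/4$ and $h(z)=2^{a(k(z)-1)}$. Then $h(0)=1$, $|h|\le2^{\eta/2}$ on the circle, and $|h|\le2^{-a/2}$ on the circle outside $\mathcal I$.

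By the mean value property,

$$\Pi_n=\frac1{2\pi}\int_0^{2\pi}h(e^{it})^n\,O(e^{it})^{\otimes n}\,dt .$$

Let $\tilde\Pi$ be the contribution of $\mathcal I$. Then $\nu(\tilde\Pi)\le\ell$, and the remainder has norm at most $2^{-an/2}$. ∎

### C. Approximation by Exchange Operators

For $a:E^n\to B^n$ and $b:B^n\to E^n$, define an operator on $B^nE^n$ by

$$(a\boxtimes b)(|u\rangle_{B^n}\otimes|v\rangle_{E^n})=a|v\rangle\otimes b|u\rangle .$$

Then $(X\otimes Y)(a\boxtimes b)(X'\otimes Y')=(XaY')\boxtimes(YbX')$. We also allow $a$ to map $E^nG$ to $B^nG$. Apart from a swap, $\sum_ka_k\boxtimes b_k$ is the row of operators $(b_k)$ times the column $(a_k)$. Therefore, for every vector $v$,

$$\Big\|\sum_k(a_k\boxtimes b_k)v\Big\|^2\le\Big\|\sum_kb_kb_k^\dagger\Big\|\ \sum_k\|a_kv\|^2 .\tag{6}$$

This plays the role of weak monotonicity, as does the operator inequality of [21].

**Lemma 3.** There is $c_2>0$ such that, for all large $n$, some contraction $\tilde J=\sum_ka_k\boxtimes b_k$ on $B^nE^n$ satisfies

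$$\|(\mathbb 1-\tilde J)\Pi_n\|\le2^{-c_2n},\qquad\sum_ka_k^\dagger a_k\le\Lambda\mathbb 1,\qquad\sum_kb_kb_k^\dagger\le\Lambda\mathbb 1 .$$

*Proof.* Restrict $B$ and $E$ to the supports of the outputs of a full-rank input. The operators constructed below are extended by zero.

*1) Exchange symmetry (cf. [9]).* Let $W=\sum_i|i\rangle_F\otimes W_i$ be a Stinespring isometry $B\to FE'$ of $\mathcal P$, where $E'\cong E$. Put $V'=(W\otimes\mathbb 1_E)V$.

Both $V$ and $V'$ dilate Eve's channel. The first has output $E$ and environment $B$, and the second has output $E'$ and environment $FE$. Since $d_B\le d_Fd_E$, there is an isometry $\tilde W=\sum_i|i\rangle_F\otimes\tilde W_i:B\to FE$ with $V'=(\tilde W\otimes\mathbb 1_{E\to E'})V$. Hence

$$J=(\tilde W\otimes\mathbb 1_{E\to E'})^\dagger(W\otimes\mathbb 1_E)=\sum_i\tilde W_i^\dagger\boxtimes W_i$$

is a contraction with $JV=V$.

Let $\sigma$ and $\tau$ be Bob's and Eve's outputs for any input. Computing the two marginals of $V'$ on $E'$ and $E$ gives

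$$\sum_iW_i\sigma W_i^\dagger=\tau=\sum_i\tilde W_i\sigma\tilde W_i^\dagger .\tag{7}$$

*2) A projector that accepts all outputs.* Let $\kappa=\eta/(4d_A)$, and let $\rho>0$ maximize $H(B)-H(E)+\kappa\ln\det\rho$ over input states. Denote its outputs by $\sigma,\tau$, and put $L=-\log\sigma\otimes\mathbb 1+\mathbb 1\otimes\log\tau$.

Stationarity gives $V^\dagger LV+\kappa\rho^{-1}=g\mathbb 1$ for a scalar $g$. Taking the trace against $\rho$ shows that $g\le Q+\eta/4$. Thus $V^\dagger LV\le(Q+\eta/4)\mathbb 1$. By Taylor expansion, some $s>0$ satisfies $V^\dagger2^{sL}V\le2^{s(Q+\eta/3)}\mathbb 1$.

Write the spectral decompositions $\sigma^{\otimes n}=\sum_\lambda\lambda P_\lambda$ and $\tau^{\otimes n}=\sum_\mu\mu P'_\mu$, over distinct eigenvalues. Define

$$\mathcal T=\{(\lambda,\mu):\mu/\lambda\le2^{n(Q+\eta/2)}\},\qquad\Theta=\sum_{(\lambda,\mu)\in\mathcal T}P_\lambda\otimes P'_\mu .$$

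Since $\mathbb 1-\Theta\le2^{-sn(Q+\eta/2)}(2^{sL})^{\otimes n}$, we have $\|(\mathbb 1-\Theta)\Pi_n\|^2\le2^{-sn\eta/6}$.

Set $\tilde J=\Theta J^{\otimes n}\Theta$. As $J^{\otimes n}\Pi_n=\Pi_n$, it follows that $\|(\mathbb 1-\tilde J)\Pi_n\|\le2\cdot2^{-sn\eta/12}$.

*3) The decomposition.* Let $i$ now be a multi-index of length $n$. Then $\tilde J$ is the sum, over $i$ and $(\lambda,\mu),(\lambda',\mu')\in\mathcal T$, of the operators $a\boxtimes b$ with

$$a=\sqrt{\lambda'/\lambda}\;P_{\lambda'}\tilde W_i^\dagger P'_\mu,\qquad b=\sqrt{\lambda/\lambda'}\;P'_{\mu'}W_iP_\lambda .$$

By (7) and $P_\lambda\le\sigma^{\otimes n}/\lambda$,

$$\sum_ia^\dagger a\le(\mu/\lambda)\mathbb 1,\qquad\sum_ibb^\dagger\le(\mu'/\lambda')\mathbb 1 .$$

Both ratios are at most $2^{n(Q+\eta/2)}$. Finally, $|\mathcal T|^2\le(n+1)^{2(d_B+d_E)}\le2^{n\eta/2}$ for large $n$. ∎

### D. From Bob's Decoders to Eve's Tests

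Let $\alpha=2^{-n\min(c_1,c_2)}$. Lemmas 2 and 3 give

$$\|\Pi_n-\tilde\Pi\|\le\alpha,\qquad\|\Pi_n-\tilde J\tilde\Pi\|\le2\alpha .\tag{8}$$

The next lemma is the core of the proof. It does not involve the encoder.

**Lemma 4.** Let $n$ be large and $M^2M'\ge2^{2nQ}\ell^{11}$. For any POVMs $\{D_{m,m'}\}$ and $\{D_m^*\}$, there are projectors $T_{m,m'}$ on $E^nG$ such that

$$\frac1{MM'}\sum_{m,m'}T_{m,m'}\le\frac2\ell\,\mathbb 1\tag{9}$$

and, for all $m,m'$,

$$\big\|D_{m,m'}^{1/2}\,\Pi_n\,\big(D_m^*\otimes(\mathbb 1-T_{m,m'})\big)\big\|\le\beta:=3\alpha+2\ell^{-1/2}.\tag{10}$$

*Proof.* First transfer the unassisted decoder to $E^n$:

$$\Omega_m^*=\sum_{j,k}q_j\,b_kX_jD_m^*X_j^\dagger b_k^\dagger,\qquad\text{so that}\quad\sum_m\Omega_m^*\le\ell\Lambda\mathbb 1 .$$

Let $t=\ell^5\Lambda/M$, and let $Z_m$ be the spectral projector $\{\Omega_m^*\le t\}$. Since $\mathbb 1-Z_m\le\Omega_m^*/t$, the average of $\mathbb 1-Z_m$ over $m$ is at most $\ell^{-4}\mathbb 1$.

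Next define, on $E^nG$,

$$\Omega_{m,m'}=\sum_jq_j\,Y_j^\dagger\Big[(\mathbb 1-Z_m)+t\sum_ka_k^\dagger D_{m,m'}a_k\Big]Y_j .$$

Its average over $(m,m')$ has norm at most

$$\ell\Big(\ell^{-4}+\frac{\ell^5\Lambda^2}{M^2M'}\Big)\le2\ell^{-3}.$$

Let $T_{m,m'}=\{\Omega_{m,m'}>\ell^{-2}\}$. Then $T_{m,m'}\le\ell^2\Omega_{m,m'}$, which gives (9).

To prove (10), fix $m,m'$ and write $D=D_{m,m'}$. For a unit vector $u$, put $v=(\mathbb 1-T_{m,m'})u$ and $x=D_m^*v$. Then $\|x\|\le1$ and $\langle v|\Omega_{m,m'}|v\rangle\le\ell^{-2}$. Splitting the identity on $E^n$ and using (8),

$$\|D^{1/2}\Pi_nx\|\le3\alpha+\|(\mathbb 1-Z_m)\tilde\Pi x\|+\|(D^{1/2}\otimes Z_m)\tilde J\tilde\Pi x\| .$$

As $X_jD_m^*$ is a contraction on $B^n$, the Cauchy–Schwarz inequality gives

$$\|(\mathbb 1-Z_m)\tilde\Pi x\|\le\sum_jq_j\|(\mathbb 1-Z_m)Y_jv\|\le\sqrt{\ell\,\langle v|\Omega_{m,m'}|v\rangle}\le\ell^{-1/2}.$$

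For the last term,

$$(D^{1/2}\otimes Z_m)\tilde J\tilde\Pi x=\sum_{j,k}\Big[\big(\sqrt{q_j}\,D^{1/2}a_kY_j\big)\boxtimes\big(\sqrt{q_j}\,Z_mb_kX_jD_m^*\big)\Big]v .$$

By (6) and $(D_m^*)^2\le D_m^*$, its squared norm is at most

$$\|Z_m\Omega_m^*Z_m\|\sum_{j,k}q_j\|D^{1/2}a_kY_jv\|^2\le\langle v|\Omega_{m,m'}|v\rangle\le\ell^{-2}.$$

Adding the bounds proves (10). ∎

### E. Strong Converse

Consider a code with $2R+R'\ge2Q+\xi$, so that Lemma 4 applies. Take $n$ large enough that $\beta\le1$.

Fix $m,m'$, and let $\psi$ purify $\rho^{m,m'}_{B^nE^nG}$. Then $\Pi_n\psi=\psi$. Put $O=D_m^*\otimes(\mathbb 1-T_{m,m'})$. By (10),

$$\|D_{m,m'}^{1/2}\psi\|\le\beta+\|(\mathbb 1-O)\psi\| .$$

Since $0\le O\le\mathbb 1$, we have $(\mathbb 1-O)^2\le\mathbb 1-O\le(\mathbb 1-D_m^*)+T_{m,m'}$. Squaring therefore yields

$$1-P_e\le3\beta+P_e^*+\mathrm{Tr}\,T_{m,m'}\rho^{m,m'}_{E^nG}\le3\beta+P_e^*+\Delta+\mathrm{Tr}\,T_{m,m'}\theta,$$

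where $\theta$ attains $\Delta$. Averaging over the messages and using (9),

$$P_e+P_e^*+\Delta\ge1-3\beta-2/\ell .$$

Both $\beta$ and $1/\ell$ decay exponentially, at rates that depend only on $\mathcal N$ and $\xi$. This proves (2) and Theorem 1. ∎

### F. Proof of Corollary 1

The first statement follows from Theorem 1.

For the second, take $R=Q/2$ and $R'$ slightly above $Q$, so that

$$2R+R'>2Q,\qquad R+R'<2Q,\qquad R/Q+R'/C_{\rm EA}<1 .$$

The following three codes then exist, each with vanishing error for the messages it carries:

1. a secure unassisted code that carries $m$ alone;
2. a secure assisted code that carries $(m,m')$ as one excess message;
3. a code without secrecy that sends $m$ unassisted in one part of the block, and $m'$ with assistance [6] in the rest.

Choose $p\le\frac12$ with $p<\epsilon$ and $1-2p<\delta$. The parties prepare the resources of all three codes. The sender selects one, with probabilities $p,p,1-2p$, independently of the messages. She sends its index using $o(n)$ channel uses, which is possible since $Q>0$.

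Up to vanishing terms, assisted decoding fails only in case 1, unassisted decoding only in case 2, and secrecy only in case 3. Hence $P_e,P_e^*\le p+o(1)$ and $\Delta\le1-2p+o(1)$. So $(R,R')$ lies in $\mathcal C_{\rm SI}^{\epsilon,\delta}(\mathcal N)$ but outside (1). ∎

## VI. Proof of Theorem 2

Achievability is Lemma 1, so it suffices to prove (4). We pass from $E^nG$ to $B^nG$ one output at a time, as in the telescoping argument of Csiszár and Körner [22]. The quantity that we track is a form of sandwiched Rényi conditional entropy, which we treat by complex interpolation as in [23]. Tilted states are used for related purposes in [13], [14], [24].

### A. Tilted Vectors

Consider a space $U\otimes S\otimes C$. For a vector $x$, let $x_S,x_{US},\dots$ denote the marginals of $|x\rangle\langle x|$. Powers are taken on the support. For a unit vector $x$ and $z\in\mathbb C$, put

$$x(S,z)=\big(x_S^{z/2}\otimes x_C^{-z/2}\big)x .$$

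This is an entire function of $z$, bounded on vertical strips. It is a unit vector when $\mathrm{Re}\,z=0$.

Call a vector $v$ *$S$-bounded* if $v_{US}\le\mathbb 1_U\otimes\sigma_S$ for some state $\sigma$. Define *$C$-bounded* likewise.

**Lemma 5.** Let $x,w$ be unit vectors.

(a) The vector $x(S,z)$ is $S$-bounded if $\mathrm{Re}\,z=1$, and $C$-bounded if $\mathrm{Re}\,z=-1$.

(b) If $v$ is $S$-bounded and $v'$ is $C$-bounded, then $|\langle v'|v\rangle|\le1$.

(c) For real $t$, $\|x(S,it)-w(S,it)\|\le2(1+t^2)\|x-w\|$.

(d) Let $0<s<1$. Every vector $v$ equals $\lambda\,y(S,s)$ for some unit vector $y$ and $\lambda\ge0$. In this case $\lambda=\langle y(S,-s)|v\rangle$.

*Proof.* (a) For $\mathrm{Re}\,z=1$, the Schmidt decomposition shows that the $US$-marginal of $x_C^{-z/2}x$ is a projector. Applying $x_S^{z/2}$ gives a marginal at most $\mathbb 1_U\otimes x_S$. The other case is symmetric.

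(b) Write $v=\sum_u|u\rangle\otimes v_u$, and view $v_u$ as a matrix with rows indexed by $S$ and columns by $C$. Do the same for $v'$. The hypotheses give states $\sigma,\tau$ and factorizations

$$v_u=\sigma^{1/2}a_u,\qquad v'_u=b_u\tau^{1/2},\qquad\sum_ua_u^\dagger a_u\le\mathbb 1,\qquad\sum_ub_ub_u^\dagger\le\mathbb 1 .$$

Then $\langle v'|v\rangle=\sum_u\mathrm{Tr}[(\sigma^{1/2}b_u)^\dagger a_u\tau^{1/2}]$, and the Cauchy–Schwarz inequality gives the claim.

(c) The function $\varphi(r)=r|r|^{it}$ on $\mathbb R$ has Lipschitz constant $\sqrt{1+t^2}$. It has the same constant on Hermitian matrices in the Hilbert–Schmidt norm, as is seen by expanding in the two eigenbases. View $x$ as a matrix from the other systems to $S$, and apply $\varphi$ to $\begin{pmatrix}0&x\\x^\dagger&0\end{pmatrix}$. The upper right block of the result is $x_S^{it/2}x$.

Thus $x\mapsto x_S^{it/2}x$ has Lipschitz constant at most $\sqrt{2(1+t^2)}$, and so does $x\mapsto x_C^{-it/2}x$. The first map leaves $x_C$ unchanged, so $x\mapsto x(S,it)$ is their composition.

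(d) Assume $v\ne0$, and restrict $S$ and $C$ to the supports of $v_S$ and $v_C$. For $Y>0$ on $S$, let $N(Y)$ be the $C$-marginal of $Y^{1/2}v$. Put $p=1/(1-s)$, and minimize $\mathrm{Tr}\,N(Y)^p$ subject to $\mathrm{Tr}\,Y^{-1/s}=1$. The constraint forces $Y\ge\mathbb 1$, and $\mathrm{Tr}\,N(Y)=\mathrm{Tr}\,Yv_S$ diverges as $\|Y\|\to\infty$. Hence a minimizer $Y$ exists, and $N(Y)\ge v_C>0$.

Define the states $\sigma=Y^{-1/s}$ and $\tau\propto N(Y)^p$. Since $N(Y)^{p-1}\propto\tau^s$, the Lagrange condition says that the $S$-marginal of $\tau^{s/2}v$ is proportional to $Y^{-1/s-1}=\sigma^{1+s}$. Also, the $C$-marginal of $\sigma^{-s/2}v$ is $N(Y)\propto\tau^{1-s}$.

Therefore the unit vector $y\propto(\sigma^{-s/2}\otimes\tau^{s/2})v$ has $y_S=\sigma$ and $y_C=\tau$, so $v=\lambda\,y(S,s)$. The formula for $\lambda$ follows from $\langle y(S,-s)|y(S,s)\rangle=1$. ∎

### B. One Channel Use

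Let $V:A\to BEK$ be a Stinespring isometry of $\mathcal N$. Put $\Pi=VV^\dagger$ and $d=d_Bd_Ed_K$. We work on $U\otimes G\otimes G'\otimes BEK$, with arbitrary auxiliary systems $U,G,G'$. For $S=EG$ or $S=BG$, the system $C$ consists of everything except $US$.

**Lemma 6.** For every $\eta>0$ there is $s\in(0,\frac12]$, depending only on $d$ and $\eta$, such that all unit vectors $x,y$ satisfy

$$\big|\langle y(BG,-s)|\,\Pi\,|x(EG,s)\rangle\big|\le2^{s(I_{\rm tot}+\eta)/2}.$$

*Proof.* Consider the entire function

$$f(z)=\langle y(BG,-\bar z)|\,\Pi\,|x(EG,z)\rangle .$$

Constants in $O(\cdot)$ will depend only on $d$.

*1) A uniform bound.* Expand both vectors in a product basis of $BEK$. Let $\mathrm{Re}\,z=1$. By Lemma 5(a), the $UG$-marginal of $x(EG,z)$ is at most $\mathbb 1_U\otimes x_G$. Hence each of its components is a $G$-bounded vector of $UGG'$. In the same way, each component of $y(BG,-\bar z)$ is $G'$-bounded.

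By Lemma 5(b), $|f(z)|$ is at most the sum of the absolute values of the entries of $\Pi$, which is at most $d^2$. For $\mathrm{Re}\,z=-1$ the roles of $G$ and $G'$ are exchanged. The three-lines theorem gives $|f|\le d^2$ on $|\mathrm{Re}\,z|\le1$. Cauchy's estimates then give, for $0<s\le\frac12$,

$$|f'(0)|\le d^2,\qquad|f(s)-f(0)-sf'(0)|\le2d^2s^2 .\tag{11}$$

*2) Reduction to a channel output.* We may assume that $|f(s)|>1$, since otherwise there is nothing to prove. Choose the phase of $y$ so that $f(0)\ge0$. By (11),

$$f(0)=\langle y|\Pi|x\rangle\ge1-2d^2s,$$

which is positive for small $s$. Let $w=\Pi x/\|\Pi x\|$. Both $\langle w|x\rangle$ and $\langle y|w\rangle$ are at least $f(0)$. Hence $\|x-w\|$ and $\|y-w\|$ are at most $2d\sqrt s$.

Define $f_w$ like $f$, with both $x$ and $y$ replaced by $w$. Lemma 5(c) gives

$$|f(it)-f_w(it)|\le8d\sqrt s\,(1+t^2).$$

Thus $(f(z)-f_w(z))/(z+2)^2$ is bounded by $8d\sqrt s$ on the imaginary axis, and by $2d^2$ on $|\mathrm{Re}\,z|\le1$. Apply the three-lines theorem to each half of this strip. It follows that $f-f_w=O(s^{1/4})$ on $|z|\le\frac12$, and so

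$$f'(0)=f_w'(0)+O(s^{1/4}).\tag{12}$$

*3) The derivative.* Since $w$ is pure, $H(C)_w=H(US)_w$. Together with $\Pi w=w$, this gives

$$f_w'(0)=\frac{\ln2}2\,\big[H(U|EG)_w-H(U|BG)_w\big]\le\frac{\ln2}2\,I_{\rm tot}.$$

The inequality follows from (5), because $w$ lies in the range of $V$.

The number $f_w'(0)$ is real and has modulus at most $d^2$. So $f(0)+sf_w'(0)\ge0$ for small $s$. By (11), (12), and $f(0)\le1$,

$$|f(s)|\le1+\frac{s\ln2}2\,I_{\rm tot}+O(s^{5/4}).$$

For sufficiently small $s$, this is at most $1+\frac{s\ln2}2(I_{\rm tot}+\eta)\le2^{s(I_{\rm tot}+\eta)/2}$. ∎

### C. Strong Converse

Consider a code with $R+R'\ge I_{\rm tot}+\xi$. Take $s$ from Lemma 6 with $\eta=\xi/2$. Write $j=(m,m')$ and $\bar M=MM'$.

*1) Using secrecy.* Let $\psi_j$ be the vector obtained by applying $V^{\otimes n}$ to a purification of the $j$th input state on $A^nG$. Let $\theta$ attain $\Delta$, and let $\Gamma_j$ be the positive part of $\rho^j_{E^nG}-\theta$. Then $\rho^j_{E^nG}\le\theta+\Gamma_j$ and $\mathrm{Tr}\,\Gamma_j\le\Delta$.

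Put $\phi_j=\theta(\theta+\Gamma_j)^{-1}\psi_j$. Its $E^nG$-marginal is at most $\theta(\theta+\Gamma_j)^{-1}\theta\le\theta$. Similarly, $\psi_j-\phi_j=\Gamma_j(\theta+\Gamma_j)^{-1}\psi_j$ has marginal at most $\Gamma_j$. Define

$$\psi=\bar M^{-1/2}\sum_j|j\rangle_U|j\rangle_{U'}\psi_j,\qquad v_0=\bar M^{-1/2}\sum_j|j\rangle_U|j\rangle_{U'}\phi_j .$$

Then $\|v_0\|\le1$ and $\|\psi-v_0\|^2\le\Delta$, and the vector $\bar M^{1/2}v_0$ is $E^nG$-bounded.

*2) Exchanging the outputs.* Let $S_i=B_1\cdots B_iE_{i+1}\cdots E_nG$ for $0\le i\le n$. Let $v_i$ be obtained from $v_{i-1}$ by applying $\Pi$ to $B_iE_iK_i$. By Lemma 5(d), we can write $v_i=\lambda_i\,y^{(i)}(S_i,s)$.

The function $z\mapsto\langle y^{(0)}(S_0,-\bar z)|v_0\rangle$ is bounded by $1$ on $\mathrm{Re}\,z=0$. By Lemma 5(a) and (b), it is bounded by $\bar M^{-1/2}$ on $\mathrm{Re}\,z=1$. Its value at $s$ is $\lambda_0$, so $\lambda_0\le\bar M^{-s/2}$.

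For $i\ge1$, apply Lemma 6 to the $i$th channel use, with $B_1\cdots B_{i-1}E_{i+1}\cdots E_nG$ in the role of $G$. This gives

$$\lambda_i=\lambda_{i-1}\,\langle y^{(i)}(S_i,-s)|\,\Pi\,|y^{(i-1)}(S_{i-1},s)\rangle\le2^{s(I_{\rm tot}+\eta)/2}\lambda_{i-1}.$$

Consequently, $\lambda_n\le2^{-cn}$ with $c=s\xi/4$.

*3) Using reliability.* Let $D=\sum_j|j\rangle\langle j|_U\otimes D_j$, which acts on $US_n$. The norm of $D^{1/2}y^{(n)}(S_n,z)$ is at most $1$ on $\mathrm{Re}\,z=0$. The same holds on $\mathrm{Re}\,z=1$, by Lemma 5(a) and the identity $\mathrm{Tr}[D(\mathbb 1_U\otimes\sigma)]=1$ for every state $\sigma$. The three-lines theorem gives $\|D^{1/2}v_n\|\le\lambda_n$.

Finally, $\psi-v_n=\Pi^{\otimes n}(\psi-v_0)$. Therefore

$$\sqrt{1-P_e}\le\|D^{1/2}\psi\|\le\|D^{1/2}v_n\|+\|\psi-v_0\|\le2^{-cn}+\sqrt\Delta .$$

Squaring proves (4) and Theorem 2. ∎

## VII. Summary and Discussion

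For finite-dimensional degradable channels, the inner bound of [1] is replaced by the exact capacity region, which depends on the channel only through $Q$. The region is unchanged at all error levels with $2\epsilon+\delta<1$, and this threshold is sharp whenever $0<2Q<C_{\rm EA}$. For every finite-dimensional wiretap channel, the capacity region is convex, and the largest total rate is $I_{\rm tot}$ whenever $\epsilon+\delta<1$.

Several questions remain. We have not proved a strong converse for the whole region of a general channel. A direct approach would smooth the overlapping marginals $B^nG$ and $E^nG$ together, and simultaneous smoothing fails in general [25]. We also have no bound on the dimension of $G$ in (3), so Theorem 2 does not give an algorithm for $I_{\rm tot}$. The passive model of [1], in which the share is lost rather than captured, is not treated here.
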